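# SPLINE ESTIMATORS OF THE DISTRIBUTION FUNCTION WITH THE LEAST NUMBER OF KNOTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask how many data-dependent knots a spline distribution function $\hat F$ of class $C^m$ and degree $2m+1$ needs in order that $P\{\|\hat F-F\|_\infty\ge\varepsilon\}\le Ae^{-\alpha n\varepsilon^2}$ for all $\varepsilon>0$ and all continuous $F$. For large sample size $n$, and up to constant factors, the answer is $\sqrt n$ if $A\ge2$ and $0<\alpha<2$, it is $\sqrt n\log n$ if $A>2$ and $\alpha=2$, and it is $n/\sqrt{\log n}$ for Massart's constants $A=\alpha=2$. The transition between the last two orders is also determined.

2020 *Mathematics Subject Classification*: Primary 62G05; Secondary 62G30, 60E15, 41A15.

*Key words and phrases*: distribution estimation, Dvoretzky–Kiefer–Wolfowitz inequality, splines with free knots, order statistics.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations whose common distribution function $F$ is known only to lie in the class $\mathcal F$ of continuous distribution functions on $\mathbb R$. We write $\mathcal F[0,1]$ for the subclass concentrated on $[0,1]$. An estimator $\hat F$ is said to satisfy DKW$(A,\alpha)$ if

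$$P\{\|\hat F-F\|_\infty\ge\varepsilon\}\le Ae^{-\alpha n\varepsilon^2}\quad\text{for all }\varepsilon>0,\ F\in\mathcal F. \tag{1.1}$$

Dvoretzky, Kiefer and Wolfowitz [6] proved DKW$(A,2)$, with some $A$, for the empirical distribution function $F_n$. Massart [9] obtained the best constant $A=2$.

Smoothing chosen in advance destroys this property: see Zieliński [14] for kernels, and Ciesielski and Zieliński [4] and Popiński [11] for polynomials. The inequalities available for such smoothing depend on the regularity of $F$ (see [1], [4], [11]). The whole class $\mathcal F$ is recovered when the smoothing follows the sample [14]. In particular, the spline $\Phi_{m,n}$ of [4], which has a knot at every observation, obeys the bound $2e^{-2n(\varepsilon-1/2n)^2}$ for $\varepsilon>1/2n$. How many of these knots are really needed, and can the loss $1/2n$ be avoided?

By a *spline estimator of degree $d$ with $K$ knots* we mean a measurable rule whose value is a distribution function that is a polynomial of degree at most $d$ on each component of the complement of at most $K$ points. The points and the polynomials may depend on the sample in any way, while $d$ and $K$ are nonrandom. Fix $m\ge0$, and let $K_n(A,\alpha)$ be the least $K$ for which such an estimator of class $C^m$ and degree $2m+1$ satisfies (1.1). We prove that, as $n\to\infty$,

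$$K_n(A,\alpha)\asymp\begin{cases}\sqrt n&\text{if }A\ge2,\ 0<\alpha<2,\\ \sqrt n\,\log n&\text{if }A>2,\ \alpha=2,\\ n/\sqrt{\log n}&\text{if }A=\alpha=2.\end{cases} \tag{1.2}$$

The first line is elementary and is included for comparison. The other two are cases of one formula: uniformly for $\eta$ in bounded subsets of $[0,\infty)$,

$$K_n(2+\eta,2)\asymp Q_n(\eta):=\frac n{\sqrt{\log n}}\cdot\frac{\log(2+\zeta)}{1+\zeta},\qquad \zeta=\eta\sqrt{\frac n{\log n}}. \tag{1.3}$$

Thus, for large $n$, a smooth spline with $o(n)$ knots satisfies Massart's inequality with no loss at all. On the other hand, lowering the constant from any $A>2$ to $2$ nearly squares the number of knots required. These are results about orders of magnitude; the constants in the proofs are far too crude for numerical use.

Section 2 contains the estimates for uniform order statistics. The estimator is defined in Section 3. The lower bounds, valid for every degree, are proved in Section 4, and the matching choice of knots is made in Section 5.

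**2. Preliminaries on uniform order statistics.** Throughout, $\lambda=\varepsilon\sqrt n$, and $C,c$ are positive absolute constants which may change from line to line. The sample size is tacitly taken large, and the symbols $O$, $o$ are uniform in the other parameters. We put $U_j=F(X_j)$ and denote by $G_n$ the empirical distribution function of these uniform variables.

We use three known results. The first is *Daniels' formula* [5]: if $V_1,\dots,V_N$ are independent and uniform on $[0,T]$, $T\ge N$, then

$$P\{V_{l:N}\ge l\text{ for all }l\}=1-N/T. \tag{2.1}$$

The second follows from the Komlós–Major–Tusnády approximation [8]:

$$P\{\|F_n-F\|_\infty\ge\varepsilon\}\le\Lambda(\lambda)+\frac{C\log n}{\sqrt n},\qquad \Lambda(\lambda)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2}. \tag{2.2}$$

Kolmogorov's function $\Lambda$ has a bounded derivative.

For the third, let $\mathrm{kl}(y,t)=y\log\frac yt+(1-y)\log\frac{1-y}{1-t}$. By Reeve's theorem [12, Theorem 1], applied to the variables $1-U_j$, the probability that $t-G_n(t)>x$ somewhere on an interval $I\subset[0,1]$ is at most $\exp(-n\inf\mathrm{kl}(t-x,t))$, the infimum being over $t\in I$, $t\ge x$. Now $\mathrm{kl}(y,t)=\int_y^t\frac{u-y}{u(1-u)}\,du$ and $\frac1{u(1-u)}\ge4+16(u-\frac12)^2$, so

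$$\mathrm{kl}(t-x,t)\ge2x^2+8x^2\Big(t-\frac12-\frac x3\Big)^2+\frac49x^4\ge2x^2+\frac{x^2}3\Big(x^2+\Big(t-\frac12\Big)^2\Big). \tag{2.3}$$

Hence, if $\Delta$ is the distance from $1/2$ to $I$ and $x>0$,

$$P\{t-G_n(t)\ge x\text{ for some }t\in I\}\le\exp\Big(-2nx^2-\frac{nx^2}3(x^2+\Delta^2)\Big). \tag{2.4}$$

By symmetry the same bound holds for $G_n(t)-t$.

We also borrow the martingale of [12], with time reversed. For $\theta>0$ let

$$M_n(t,j)=\Big(1+\frac\theta{1-t}\Big)^{n-j}(1+\theta)^{-n}.$$

The binomial theorem shows that $M_n(t,nG_n(t))$, $0\le t<1$, is a martingale with mean 1. Given $0\le v_0\le\dots\le v_{n-1}$, let $\tau=\min\{i:U_{i+1:n}>v_i\}$, with $\min\emptyset=\infty$. On $\{\tau=i\}$ we have $v_i<1$ and $nG_n(v_i)=i$. Optional stopping therefore gives

$$\sum_{i:\,v_i<1}P\{\tau=i\}\,M_n(v_i,i)\le1. \tag{2.5}$$

LEMMA 2.1. *Let $V_1,\dots,V_N$ be independent and uniform on $[0,T]$. If $D>0$ and $\mu=(N+D-T)/T>0$, then*

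$$P\{V_{l:N}\le l-1+D\text{ for all }l\}\ge1-(1+2\mu)^{-D}.$$

*Proof.* Apply (2.5) with sample size $N$, $v_i=(i+D)/T$ and $\theta=2\mu$. For $q=1-v_i$ we have $N-i=T(q+\theta/2)$. The function $(q+\theta/2)\log(1+\theta/q)$ decreases in $q$, since it equals $\theta\,\mathrm{artanh}(z)/z$ with $z=\theta/(2q+\theta)$. Comparison with $q=1$ gives $M_N(v_i,i)\ge(1+\theta)^D$.

The next lemma says that along the line $t=i/n+\varepsilon$ the martingale has a small surplus away from the median. This surplus will pay for the removal of knots.

LEMMA 2.2. *There is $\varepsilon_*\in(0,1/10]$ such that each $\varepsilon\in(0,\varepsilon_*]$ admits a $\theta>0$ with the following property. Let $0\le\rho\le\varepsilon$, $t=i/n+\varepsilon-\rho<1$, $s=i/n-1/2$ and $w=1-t+\theta/2$. Then $1-i/n\le w\le2$ and*

$$\frac1n\log M_n(t,i)\ge2\varepsilon^2+\frac{\varepsilon^4}3+\frac{\varepsilon^3s^2}{3w^2}-\frac{4\varepsilon\rho}w. \tag{2.6}$$

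*Proof.* Define $\theta\in[2\varepsilon,3\varepsilon]$ by $\varepsilon=\theta/2-\theta^2/3$. Then $1-i/n=w-\theta^2/3-\rho$, which gives the bounds on $w$. Moreover,

$$\log\Big(1+\frac\theta{1-t}\Big)=\log\frac{w+\theta/2}{w-\theta/2}\ge\frac\theta w+\frac{\theta^3}{12w^3},$$

and the last sum is at most $4\varepsilon/w$ because $w\ge\theta/2$. Multiply by $1-i/n$ and bound $\log(1+\theta)$ by its Taylor polynomial of degree five. Since $2\varepsilon^2=\theta^2/2-2\theta^3/3+2\theta^4/9$, we find

$$\frac1n\log M_n(t,i)\ge2\varepsilon^2+\frac{\theta^4}{36}-\frac{\theta^5}5+\Big[\frac{\theta^3(w-1/2)^2}{3w^2}-\frac{\theta^5}{36w^3}\Big]-\frac{4\varepsilon\rho}w.$$

If $w\le1/4$, the bracket is at least $(\theta^3/48-\theta^4/18)/w^2$, which for small $\theta$ is at least $\theta^3/(96w^2)\ge\varepsilon^3s^2/(3w^2)$. If $w>1/4$, then $(w-1/2)^2\ge s^2/2-O(\theta^2)$, so the bracket is at least $\theta^3s^2/(6w^2)-O(\theta^5)$. As $\theta^4/36\ge4\varepsilon^4/9$, (2.6) follows.

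For the lower bounds we need the joint law of the largest deviation and its location, a subject going back to Birnbaum and Pyke [2]. Put $y_i=(i-1/2)/n$ and $Z_i=U_{i:n}-y_i$. Let $p_i$ be the density of the measure $P\{Z_i=\max_lZ_l,\ Z_i\in dx\}$. Let $p_i^{(k)}$ be the density obtained by adding the condition $U_{i+k:n}-U_{i:n}\ge k/(2n)$. Finally, with $\sigma^2=y(1-y)$, set

$$\gamma(y,x)=\sqrt{\frac{2n}\pi}\,\frac{x^2}{\sigma^3}\,e^{-nx^2/(2\sigma^2)},\qquad\beta(y)=\frac{1-2y}{3\sigma^4}.$$

LEMMA 2.3. *There is an absolute constant $k_0$ with the following property. Suppose that*

$$\sqrt{\log n}\le\lambda\le n^{1/10},\qquad k_0\le k\le\sqrt{n/\lambda}. \tag{2.7}$$

*Then, for large $n$, $y_i\in[1/4,3/4]$ and $x\in[\varepsilon/2,2\varepsilon]$,*

$$p_i(x)\ge(1-C\varepsilon)\gamma(y_i,x)\big(1+\beta(y_i)nx^3\big),\qquad p_i^{(k)}(x)\ge\tfrac12\gamma(y_i,x). \tag{2.8}$$

*Proof.* Write $y=y_i$ and $u=y+x$. By Stirling's formula the density of $U_{i:n}$ at $u$ is

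$$(1+O(1/n))\sqrt{\frac n{2\pi u(1-u)}}\,e^{-n\,\mathrm{kl}(y,u)},\qquad \mathrm{kl}(y,u)=\frac{x^2}{2\sigma^2}-\beta(y)x^3+O(x^4).$$

Here $nx^4=O(\varepsilon)$ and $nx^3=o(1)$.

Given $U_{i:n}=u$, the points on the two sides of $u$ form independent uniform samples. By (2.1), the event that $Z_l\le x$ for all $l<i$ has probability $1-(i-1)/(nu)\ge x/u$. To the right of $u$, multiply distances from $u$ by $n$. This gives $N=n-i$ uniform points $V_l$ on $[0,T]$, $T=n(1-u)$, and the condition to be met is $V_{l:N}\le l$ for all $l$. Since $N+1-T=nx+1/2$, Lemma 2.1 with $D=1$ shows that its probability is at least $(1-C\varepsilon)2x/(1-u)$. The product of the three factors gives the first inequality.

For the second, condition also on $V_{l:N}=S_l$, $l\le k$, and put $D_l=1+l-S_l$. Consider the set

$$\Omega=\{D_l\ge1\text{ for all }l\le k,\ D_k\le k^{2/3}\}.$$

On $\Omega$ the first $k$ conditions are met, and $k/2\le S_k\le k$ if $k\ge8$. Apply Lemma 2.1 with $D=D_k$ to the remaining $N-k$ points on $[S_k,T]$. Since $k^{2/3}\varepsilon=o(1)$, they meet the other conditions with probability at least $(1-o(1))2xD_k/(1-u)$.

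Write $N/T=1+\mu$, so that $0<\mu=O(\varepsilon)$. On $\Omega$ the density of $(S_1,\dots,S_k)$ is

$$\frac{N!}{(N-k)!\,T^k}\Big(1-\frac{S_k}T\Big)^{N-k}=e^{-S_k}\exp\big(k\log(1+\mu)-\mu S_k+O(k^2/n)\big)\ge(1-o(1))e^{-S_k},$$

because $S_k\le k$ and $k\mu^2+k^2/n=o(1)$. So it remains to show that $E(D_k;\Omega)\ge3/4$ when the $S_l$ are partial sums of independent standard exponential variables.

The identity $\int_0^D(D+1-t)e^{-t}\,dt=D$ gives, by induction, $E(D_k;\ D_l\ge1\text{ for all }l\le k)=1$. The bound $P\{S_k\le k-t\}\le e^{-t^2/(2k)}$ shows that the event $D_k>k^{2/3}$ contributes at most $(k+1)\exp(-(k^{2/3}-1)^2/(2k))$. This is below $1/4$ for $k\ge k_0$, and the proof is complete.

**3. A spline with knots at selected order statistics.** Let $\Phi_m$ be the distribution function with density $(2m+1)\binom{2m}mx^m(1-x)^m$ on $[0,1]$, the building block of [4]. Following the idea of [14], we take as bandwidth the smallest spacing $H=\min_i(X_{i+1:n}-X_{i:n})$, which is positive almost surely. For ranks $0=r_0<r_1<\dots<r_J=n$ put $k_j=r_j-r_{j-1}$ and

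$$\hat F(x)=\sum_{j=1}^J\frac{k_j}n\,\Phi_m\Big(\frac{x-X_{r_j:n}}H\Big). \tag{3.1}$$

PROPOSITION 3.1. *For the estimator* (3.1) *the following hold.*

1. *It is a distribution function of class $C^m$ and a spline of degree $2m+1$ with at most $2J$ knots.*
2. $0\le F_n-\hat F\le\max_jk_j/n$.
3. $\sup_x(F(x)-\hat F(x))\le\max_j\big(F(X_{r_j:n}+H)-r_{j-1}/n\big)$.
4. *For fixed $\alpha\in(0,2)$ and large $n$, the ranks can be chosen so that $J=O_\alpha(\sqrt n)$ and* DKW$(2,\alpha)$ *holds.*

*Proof.* Property 1 and the inequality $\hat F\le F_n$ are clear. Put $X_{0:n}=-\infty$. For $X_{r_{j-1}:n}+H\le x<X_{r_j:n}+H$ we have $\hat F(x)\ge r_{j-1}/n$ and $F_n(x)\le r_j/n$, while $\hat F(x)=1$ for $x\ge X_{n:n}+H$. This gives 2 and 3.

For 4, let $b=(1-\sqrt{\alpha/2})/2$ and $k_j=\lfloor b\sqrt n\rfloor$, with one smaller block if necessary. For $\lambda\ge1/2$, property 2 and Massart's inequality bound the probability in (1.1) by $2e^{-2(\lambda-b)^2}\le2e^{-\alpha\lambda^2}$. For $\lambda<1/2$ the required bound exceeds 1.

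**4. Estimating with too few knots.** In this section the estimator is arbitrary, and it need not even be continuous.

THEOREM 4.1. *Consider a spline estimator with $K$ knots, of any degree $d=d(n)$, which satisfies* (1.1) *for all $F\in\mathcal F[0,1]$.*

(a) *For fixed $A\ge2$, $\alpha>0$ and large $n$, we have $K\ge c(A,\alpha)\sqrt n$ with $c(A,\alpha)>0$.*

(b) *If $\alpha=2$ and $A=2+\eta$, where $0\le\eta\le\eta_0$, then $K\ge cQ_n(\eta)$ for $n\ge n_0(\eta_0)$.*

We first reduce the problem to rules which use only ranks. Related reductions occur in minimax estimation of distribution functions (see [13]), and the use of Ramsey's theorem for such a purpose is familiar from [10]. What we must add is that the reduction keeps track of the knots.

Let $\mathcal A_K$ be the compact set of vectors $0\le a_1\le\dots\le a_n\le1$ with at most $3K+2$ distinct coordinates, and let

$$R(a,\varepsilon)=P\{\max_i|a_i-U_{i:n}|\ge\varepsilon\}.$$

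LEMMA 4.2. *For every spline estimator with $K$ knots, and any finitely many $\varepsilon_l>0$ and $w_l\ge0$,*

$$\sup_{F\in\mathcal F[0,1]}\sum_lw_lP\{\|\hat F-F\|_\infty\ge\varepsilon_l\}\ge\inf_{a\in\mathcal A_K}\sum_lw_lR(a,\varepsilon_l).$$

*Proof.* Fix $\delta>0$, choose $\rho\in(0,1/4)$ with $8d^2\rho\le\delta$, and put $I_j=[\rho^j,2\rho^j]$ for $j\ge1$. Suppose the ordered sample points $x_1<\dots<x_n$ lie in distinct intervals $I_j$, so that $x_i\le2\rho x_{i+1}$.

Let $x_s,\dots,x_t$, $t>s$, be the sample points in one of the at most $K+1$ open intervals on which $\hat F$ is a polynomial. Markov's inequality for polynomials gives $|\hat F'|\le2d^2/(x_t-x_s)$ on $[x_s,x_t]$, whence

$$\hat F(x_{t-1})-\hat F(x_s)\le\frac{2d^2x_{t-1}}{x_t-x_{t-1}}\le\delta.$$

Thus, up to an error $\delta$, each polynomial piece contributes at most two values, and the knots contribute at most $K$ more. So $(\hat F(x_i))_{i\le n}$ is within $\delta$ of $\mathcal A_K$ in the maximum norm. Round it to a point $a^*$ of a fixed finite $\delta$-net in $\mathcal A_K$, making an error of at most $2\delta$.

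For an $n$-element set $S$ of positive integers, draw independent uniform points from the intervals $I_j$, $j\in S$, and list them in random order. Let $\pi_S$ be the resulting law of $a^*$. Partition the laws on the net into finitely many classes of diameter at most $\delta$ in total variation. By Ramsey's theorem there is an infinite set of integers all of whose $n$-element subsets $S$ have $\pi_S$ in one class. Fix $\pi$ in that class.

Choose $N$ integers $j$ from the infinite set, and let $F$ be the equal mixture of the uniform laws on the corresponding $I_j$. With probability at least $1-n^2/N$ the observations occupy distinct intervals. Given the set $S$ of their indices, $a^*$ has law $\pi_S$, and each $F(X_{i:n})$ is within $1/N$ of a number determined by $S$. Consequently,

$$P\{\|\hat F-F\|_\infty\ge\varepsilon\}\ge\sum_a\pi(a)R(a,\varepsilon+2\delta+2/N)-\delta-n^2/N$$

for all $\varepsilon>0$. Each $U_{i:n}$ has density at most $n$, so $R$ is Lipschitz in $\varepsilon$, uniformly in $a$. Take the weighted sum, let $N\to\infty$, and then let $\delta\to0$.

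Next we show that flat stretches of $a$ near the median increase $R$, whatever the levels at which they are placed. Put

$$\mathcal J(\lambda)=\{i:1/\lambda<y_i-1/2\le2/\lambda\}.$$

LEMMA 4.3. *Assume* (2.7). *Let $a_1\le\dots\le a_n$, and let $g$ be the proportion of those $i\in\mathcal J(\lambda)$ for which $a_{i-k}=a_{i+k}$. Then, for large $n$,*

$$e^{2\lambda^2}R(a,\varepsilon)\ge2-C\varepsilon+c\,k\varepsilon g. \tag{4.1}$$

*Proof.* Let $\mathcal E^\pm=\{\max_i\pm(U_{i:n}-a_i)\ge\varepsilon\}$. Below, $i$ runs over the indices with $y_i\in[1/4,3/4]$. Put $b_i=a_i-y_i$ and $i'=n+1-i$, and let $\chi_i$ be the indicator of $a_{i-k}=a_{i+k}$.

Suppose $Z_i=\max_lZ_l=x$. Then $\mathcal E^+$ occurs if $x\ge\varepsilon+b_i$. If $\chi_i=1$ and $U_{i+k:n}-U_{i:n}\ge k/(2n)$, it occurs already for $x\ge\varepsilon+b_i-k/(2n)$, at the index $i+k$. The reflection $U\mapsto1-U$ treats $\mathcal E^-$ in the same way. The location of the maximum is almost surely unique, so $P(\mathcal E^+)+P(\mathcal E^-)\ge\sum_iT_i$, where

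$$T_i=\int_{\varepsilon+b_i}^\infty p_i+\int_{\varepsilon-b_i}^\infty p_{i'}+\chi_i\Big(\int_{\varepsilon+b_i-k/(2n)}^{\varepsilon+b_i}p_i^{(k)}+\int_{\varepsilon-b_i-k/(2n)}^{\varepsilon-b_i}p_{i'}^{(k)}\Big).$$

Write $\gamma_i=\gamma(y_i,\cdot)=\gamma(y_{i'},\cdot)$ and $\Gamma_i=\int_\varepsilon^{2\varepsilon}\gamma_i$. On $[\varepsilon/2,2\varepsilon]$ the logarithmic derivative of $\gamma_i$ lies between $-Cn\varepsilon$ and $-n\varepsilon$. Hence $\gamma_i$ decreases there and $c\gamma_i(\varepsilon)\le n\varepsilon\Gamma_i\le\gamma_i(\varepsilon)$. We claim that

$$T_i\ge(2-C\varepsilon)\Gamma_i+\chi_i\frac k{4n}\gamma_i(\varepsilon). \tag{4.2}$$

If $|b_i|>\varepsilon/4$, one of the first two integrals covers $[3\varepsilon/4,\varepsilon]$. Then $T_i\ge\varepsilon\gamma_i(\varepsilon)/8$ by (2.8). This suffices, because $1/(n\varepsilon)$ and $k/n$ are $o(\varepsilon)$.

Let $|b_i|\le\varepsilon/4$. One of the last two integrals is over a subinterval of $[\varepsilon/2,\varepsilon]$, and by (2.8) it supplies the last term of (4.2). Since $\beta(y_{i'})=-\beta(y_i)$, the first two integrals add up to at least $(1-C\varepsilon)\Psi(b_i)$, where

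$$\Psi(b)=\int_{\varepsilon+b}^{2\varepsilon}f_++\int_{\varepsilon-b}^{2\varepsilon}f_-,\qquad f_\pm(x)=\gamma_i(x)\big(1\pm\beta(y_i)nx^3\big).$$

We have $\Psi(0)=2\Gamma_i$ and $|\Psi'(0)|\le Cn\varepsilon^3\gamma_i(\varepsilon)$. Also $-f_\pm'\ge n\varepsilon\gamma_i/4$ on $[\varepsilon/2,2\varepsilon]$. One of the points $\varepsilon\pm b$ is at most $\varepsilon$, so $\Psi''(b)\ge n\varepsilon\gamma_i(\varepsilon)/4$ for $|b|\le\varepsilon/4$. It follows that

$$\Psi(b_i)\ge2\Gamma_i-C(n\varepsilon^3)^2\Gamma_i.$$

As $(n\varepsilon^3)^2=\lambda^6/n\le\varepsilon$, (4.2) is proved.

To sum over $i$, substitute $v=(2y-1)/\sigma$. This gives

$$n\gamma(y,x)\,dy=4nxe^{-2nx^2}\cdot\sqrt{\frac{nx^2}{2\pi}}\,e^{-nx^2v^2/2}\,dv.$$

The range $y\in[1/4,3/4]$ corresponds to $|v|\le2/\sqrt3$. For $x\ge\varepsilon$ it misses at most $2n^{-2/3}$ of the normal mass. The function $\gamma(\cdot,x)$ is unimodal, so replacing the integral by the sum over the $y_i$ costs $O(\gamma(1/2,x))$, a relative error $O(x/\sqrt n)$. Integrating over $[\varepsilon,2\varepsilon]$ we get $\sum_i\Gamma_i\ge(1-C\varepsilon)e^{-2\lambda^2}$.

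Further, $\mathcal J(\lambda)$ has at least $n/(2\lambda)$ elements, and $\gamma_i(\varepsilon)\ge c\sqrt n\,\varepsilon^2e^{-2\lambda^2}$ for each of them. Therefore

$$P(\mathcal E^+)+P(\mathcal E^-)\ge P_0:=(2-C\varepsilon+ck\varepsilon g)e^{-2\lambda^2}.$$

The event $\mathcal E^+$ is increasing and $\mathcal E^-$ is decreasing in $(U_1,\dots,U_n)$. Independent variables are associated [7], so $P(\mathcal E^+\cap\mathcal E^-)\le P(\mathcal E^+)P(\mathcal E^-)$. Since $t-t^2/4$ increases on $[0,2]$, we obtain $R(a,\varepsilon)\ge P_0-P_0^2/4$. Finally, $P_0^2\le C\lambda e^{-4\lambda^2}\le\varepsilon e^{-2\lambda^2}$ by (2.7), and (4.1) follows.

*Proof of Theorem 4.1.* (a) Fix $\lambda$ with $Ae^{-\alpha\lambda^2}<1/2$, and suppose $3K+2\le\sqrt n/(5\lambda)$. Every $a\in\mathcal A_K$ then has $a_i=a_j$ for some $j-i\ge4\lambda\sqrt n$. Hence $R(a,\varepsilon)\ge P\{U_{j:n}-U_{i:n}\ge2\lambda/\sqrt n\}$. By Chebyshev's inequality this tends to 1 uniformly, contrary to Lemma 4.2.

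(b) With $\zeta$ as in (1.3), put

$$\omega=\eta+\sqrt{\frac{\log n}n},\qquad L=1+\Big\lfloor\frac{\log_2(1+\zeta)}{10}\Big\rfloor.$$

For $0\le l<L$ let

$$\lambda_l=2^l\sqrt{\log n},\qquad\varepsilon_l=\lambda_l/\sqrt n,\qquad k^{(l)}=\lceil B\omega/\varepsilon_l\rceil,$$

where $B\ge k_0$ is an absolute constant to be chosen. Then $\varepsilon_l\le\omega$ and $k^{(l)}\le2B\omega/\varepsilon_l$, and all pairs $(\lambda_l,k^{(l)})$ satisfy (2.7) for $n\ge n_0(\eta_0)$.

Take $a\in\mathcal A_K$ and let $g_l$ be the corresponding proportions in Lemma 4.3. Let $N_l$ count the indices $p$ with $a_p<a_{p+1}$ and $1/(2\lambda_l)<y_p-1/2\le4/\lambda_l$. Only these jumps can cause $a_{i-k^{(l)}}\ne a_{i+k^{(l)}}$ for $i\in\mathcal J(\lambda_l)$, and each does so for at most $2k^{(l)}$ indices. Thus

$$1-g_l\le\frac{4k^{(l)}\lambda_lN_l}n\le\frac{8B\omega N_l}{\sqrt n}.$$

Each jump is counted for at most three values of $l$, so $\sum_lN_l\le3(3K+2)$.

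If $3K+2\le L\sqrt n/(48B\omega)$, the average of the $g_l$ is at least $1/2$, and (4.1) gives

$$\frac1L\sum_le^{2\lambda_l^2}R(a,\varepsilon_l)\ge2+(cB/2-C)\omega\ge2+\omega$$

for a suitable $B$. Since $\omega>\eta$, this contradicts Lemma 4.2 and the assumed inequality. Hence $3K+2>L\sqrt n/(48B\omega)\ge cQ_n(\eta)$, which completes the proof.

For $\eta=0$ we have $L=1$. So the order $n/\sqrt{\log n}$ is already forced by Massart's bound at the single accuracy $\varepsilon=\sqrt{(\log n)/n}$.

**5. Estimating with knots concentrated at the median.** Let $0\le\eta\le1$ and $0<\delta\le1/2000$. For $0\le i\le n$ put

$$s_i=\frac in-\frac12,\qquad z_i=1-\frac in,\qquad\kappa_i=\delta\big(s_i^2\log n+\eta\sqrt n\,|s_i|z_i\big). \tag{5.1}$$

The ranks are computed downwards. Start from $r=n$ and pass from $r$ to $\max\{0,r-1-\lfloor\kappa_r\rfloor\}$ until 0 is reached.

THEOREM 5.1. *There are absolute constants $\delta$, $C$ and $n_0$ such that, for $n\ge n_0$, $0\le\eta\le1$ and $m\ge0$, the estimator* (3.1) *with these ranks has at most $CQ_n(\eta)$ knots and satisfies*

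$$P\{\|\hat F-F\|_\infty\ge\varepsilon\}\le(2+\eta)e^{-2n\varepsilon^2}\quad\textit{for all }\varepsilon>0,\ F\in\mathcal F. \tag{5.2}$$

*Proof.* *Step 1: the number of knots.* From (5.1),

$$|\kappa_{i+1}-\kappa_i|\le n^{-1/2},\qquad\kappa_i\le2\delta\sqrt n\,|s_i|,\qquad k_j\le1+\delta(\log n+\eta\sqrt n)\le\sqrt n. \tag{5.3}$$

For $j\ge2$ and $r_{j-1}<i\le r_j$ it follows that $1+\kappa_i\le3k_j$. Hence $J\le1+3\sum_i(1+\kappa_i)^{-1}$.

Let $\psi(t)=(1+t^2\log n+\eta\sqrt n\,t)^{-1}$. Treating $z_i\ge1/4$ and $z_i<1/4$ separately, we get $(1+\kappa_i)^{-1}\le16\delta^{-1}(\psi(|s_i|)+\psi(z_i))$. As $\psi$ decreases,

$$J\le\frac C\delta\Big(1+\frac n{\sqrt{\log n}}\int_0^\infty\frac{du}{1+\zeta u+u^2}\Big)\le\frac C\delta\,Q_n(\eta).$$

*Step 2: the easy ranges.* For $\lambda<1/2$ the bound in (5.2) exceeds 1, so let $\lambda\ge1/2$.

If $\varepsilon>\varepsilon_*$, put $x=\varepsilon-n^{-1/2}$. Proposition 3.1(2) and (2.4) bound the probability by $2\exp(-2nx^2-nx^4/3)$, which is at most $2e^{-2\lambda^2}$ for large $n$.

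If $\lambda^2<\frac1{20}\log n$ and $\eta<n^{-9/20}$, then Proposition 3.1(2), (2.2) and (5.3) bound the probability by

$$\Lambda(\lambda)+Cn^{-9/20}\le2e^{-2\lambda^2}-e^{-8\lambda^2}+Cn^{-9/20}.$$

This is at most $2e^{-2\lambda^2}$, since $e^{-8\lambda^2}\ge n^{-2/5}$.

These ranges are excluded from now on. Because $\hat F\le F_n$, we have $P\{\sup(\hat F-F)\ge\varepsilon\}\le e^{-2\lambda^2}$. It is therefore enough to prove

$$P(\mathcal E)\le(1+\eta)e^{-2\lambda^2},\qquad\text{where }\mathcal E=\{\sup(F-\hat F)\ge\varepsilon\}. \tag{5.4}$$

*Step 3: a nonrandom boundary.* Put $u_i=i/n+\varepsilon$ and fix $h\in(0,\infty]$. For $|s_i|\le1/5$ let $\xi_i$ be the least solution of $F(\xi)=u_i$, and let

$$\nu_i=\min\{1/n,\ u_i-F(\xi_i-h)\}.$$

For the other indices let $\nu_i=0$. Define

$$\bar\nu_i=\max\{\nu_{i-1},\nu_i\},\qquad\rho_i=\max\{2\kappa_i/n,\bar\nu_i\},\qquad v_i=u_i-\rho_i.$$

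By (5.3), $\rho_i\le\varepsilon/2$. The sequence $(v_i)$ is the minimum of two nondecreasing sequences, so it is nondecreasing. Let $\tau$ be the associated index from Section 2. We claim that

$$P(\mathcal E)\le P\{\tau<\infty\}+P\{H>h\}. \tag{5.5}$$

Suppose $\mathcal E$ occurs and $H\le h$. By Proposition 3.1(3), some $r=r_j$ satisfies $F(X_{r:n}+H)\ge u_r-k_j/n$. Here $r<n$, because $k_J\le1+\log n<n\varepsilon$. By the definition of $H$, also $U_{r+1:n}\ge u_r-k_j/n$.

If $\kappa_r\ge1$, then $k_j\le2\kappa_r$ and so $U_{r+1:n}\ge v_r$. If $\kappa_r<1$, then $k_j=1$, and $i=r-1$ satisfies $|s_i|\le1/5$ for large $n$. When $\nu_i=1/n$ we again have $U_{r+1:n}\ge v_r$. When $\nu_i<1/n$, the inequality $X_{i+1:n}+H\ge\xi_i$ gives $U_{i+1:n}\ge F(\xi_i-h)\ge v_i$. Equalities $U_{i+1:n}=v_i$ have probability zero, so (5.5) holds.

*Step 4: the location of the crossing.* Put $q_i=e^{2\lambda^2}P\{\tau=i\}$ and $q=\sum_iq_i$. All sums below extend over the indices with $v_i<1$.

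For an integer $l\ge0$ and a choice of sign, consider the indices with $l\le\pm\lambda s_i<l+1$. Let $\rho$ be the largest of their $\rho_i$, and let $x=\varepsilon-\rho\ge\varepsilon/2$. By (5.3), $n\varepsilon\rho\le l+1$. If $\tau$ is one of these indices, then $t-G_n(t)\ge x$ at $t=v_\tau$. These points $t$ lie in an interval at distance $\Delta\ge l/\lambda-\varepsilon$ from $1/2$, so that

$$l^2/\lambda^2\le(\Delta+2x)^2\le5(\Delta^2+x^2).$$

By (2.4), the corresponding $q_i$ add up to at most $\exp(4(l+1)-l^2/60)$. Hence

$$\sum_iq_i(1+\lambda|s_i|)\le C_1, \tag{5.6}$$

with an absolute constant $C_1$ independent of $\delta$ and $h$. We now fix $\delta=\min\{1/2000,1/(16C_1)\}$.

*Step 5: the martingale estimate.* Apply Lemma 2.2 at $t=v_i$, and call its parameter $w_i$. We have $z_i\le w_i\le2$, and $w_i\ge1/4$ whenever $\bar\nu_i>0$. Using $\rho_i\le2\kappa_i/n+\bar\nu_i$ we obtain

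$$\log M_n(v_i,i)\ge2\lambda^2+\varepsilon E_i-8\delta\eta\lambda|s_i|,$$

where

$$E_i=\frac{n\varepsilon^3}3+s_i^2\Big(\frac{\lambda^2}{3w_i^2}-\frac{8\delta\log n}{w_i}\Big)-16n\bar\nu_i.$$

Now (2.5), (5.6) and $e^t\ge1+t$ give

$$q\le1+\frac\eta2-\varepsilon\sum_iq_iE_i. \tag{5.7}$$

Suppose first that $\lambda^2<\frac1{20}\log n$, so that $\eta\ge n^{-9/20}$. Minimizing over $1/w_i$ shows that $E_i\ge-\log^2n-16$. Since $\varepsilon\log^2n=o(\eta)$, we get $q\le1+\eta$, and (5.5) with $h=\infty$ proves (5.4).

Suppose next that $\lambda^2\ge\frac1{20}\log n$. Then $8\delta w_i\log n\le\lambda^2/6$, so

$$E_i\ge\frac{n\varepsilon^3}3+\frac{\lambda^2s_i^2}{24}-16n\bar\nu_i. \tag{5.8}$$

If $n\varepsilon^3\ge48$, all $E_i$ are nonnegative. If $\eta\ge32C_1\varepsilon$, then $-\varepsilon\sum_iq_iE_i\le16C_1\varepsilon\le\eta/2$. In both cases $h=\infty$ again gives (5.4).

*Step 6: the critical range.* We are left with

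$$\lambda^2\ge\tfrac1{20}\log n,\qquad n\varepsilon^3<48,\qquad\eta<32C_1\varepsilon.$$

In particular $\lambda\le Cn^{1/6}$. Here we must show that the smoothing of the jumps costs almost nothing. Since $F$ is continuous, we can choose a finite $h$ such that

$$\sum_i(n\nu_i)^2=\sqrt n. \tag{5.9}$$

The sets $\{x:u_i-\nu_i<F(x)<u_i\}$ are disjoint, have probabilities $\nu_i$, and have diameters at most $h$. If $H>h$, none of them contains two observations. The probability of this last event decreases with the sample size. For a Poisson sample size with mean $n$ it equals $\prod_i(1+n\nu_i)e^{-n\nu_i}$, and such a size is at most $n$ with probability at least $1/2$. Since $(1+t)e^{-t}\le e^{-t^2/4}$ on $[0,1]$,

$$P\{H>h\}\le2e^{-\sqrt n/4}=o(\varepsilon e^{-2\lambda^2}). \tag{5.10}$$

Call $i$ *central* if $\lambda|s_i|<20$. For such $i$, (5.1) gives $\rho_i\le C/n$. Hence, given $\tau=i$, the interval $(v_i,u_i]$ contains no $U_j$ with probability at least $c$. In that case $nG_n(u_i)=i$ and $U_{l+1:n}\le u_l$ for all $l<i$. By (2.1), the latter event has probability

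$$\frac\varepsilon{u_i}\binom niu_i^i(1-u_i)^{n-i},$$

a term of the Birnbaum–Tingey formula [3]. By Stirling's formula and (2.3), this is at most $C\varepsilon n^{-1/2}e^{-2\lambda^2}$. Thus

$$q_i\le C\lambda/n\quad\text{for central }i. \tag{5.11}$$

There are $O(n/\lambda)$ central indices. So (5.9), (5.11) and the Cauchy–Schwarz inequality yield

$$\sum_{i\text{ central}}q_i\,n\bar\nu_i\le C\lambda^{1/2}n^{-1/4}=o(1).$$

By (5.11) there is also an absolute $c_0\in(0,1]$ such that the $q_i$ with $\lambda|s_i|\le c_0$ add up to at most $1/4$. For noncentral $i$, (5.8) gives $E_i\ge2/3$. Altogether,

$$\sum_iq_iE_i\ge\frac{c_0^2}{24}\Big(q-\frac14\Big)-o(1).$$

If $q\ge1/2$, then (5.7) gives $q\le1+\eta/2-c\varepsilon$ for a small absolute $c>0$. If $q<1/2$, this bound is obvious. The margin $c\varepsilon$ absorbs (5.10) in (5.5). Hence (5.4) holds, and the theorem is proved.

COROLLARY 5.2. *For every $m\ge0$, the relations* (1.2) *hold as $n\to\infty$, with constants depending only on $A$ and $\alpha$. The relation* (1.3) *holds uniformly in $0\le\eta\le\eta_0$, with constants depending only on $\eta_0$.*

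*Proof.* Combine Theorem 4.1 with Proposition 3.1(4) and Theorem 5.1. For $1<\eta\le\eta_0$ use the estimator built for $\eta=1$, noting that $Q_n(\eta)\asymp Q_n(1)$. Finally, $Q_n(0)\asymp n/\sqrt{\log n}$, and $Q_n(\eta)\asymp\sqrt n\log n$ for fixed $\eta>0$.
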